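\documentclass{article}
\usepackage[a4paper, left=80pt, right=80pt]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
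\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Fuk--Nagaev and McDiarmid inequalities without smoothness:\\
Hilbert space rates for dependent data in a nonreflexive space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free concentration inequalities for dependent random vectors are usually
proved in smooth Banach spaces, and for martingales smoothness is necessary. We show
that two other principal forms of concentration under dependence do not even require
reflexivity. We work in a nonreflexive space of Pisier and Xu, where martingales with
bounded increments can grow linearly. First, every integrable random vector in this
space has a Lipschitz image in Hilbert space whose distance from its mean is, surely,
at least as large as that of the original vector. The Lipschitz constant does not
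depend on the distribution. Hence all McDiarmid-type and Poincar\'e inequalities pass
from Hilbert space to this space, whatever the dependence and the tails. Second,
additive functionals of Markov chains with a spectral gap satisfy a maximal
Fuk--Nagaev inequality, and the expander Chernoff bound holds with the scalar rate.
\end{abstract}

\section{Introduction}

\emph{Fuk--Nagaev inequalities} \citep{FukNagaev1971} bound the deviations of a
heavy-tailed sum by a subgaussian term and a polynomial term. Building on
\citet{Pinelis1994} and \citet{Rio2017}, \citet{MF2025} give such a bound in Banach
spaces that are \emph{$(2,D)$-smooth}, meaning
$\norm{x+y}^2+\norm{x-y}^2\le 2\norm{x}^2+2D^2\norm{y}^2$ for all $x,y$. If a
martingale with $M_0=0$ has increments satisfying
$\sum_i\E_{i-1}\norm{\xi_i}^2\le\sigma^2$ and $\sum_i\E_{i-1}\norm{\xi_i}^q\le C_q^q$
almost surely for some $q>2$, then
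\begin{equation}\label{eq:MF}
  \P\left[\max_{k\le n}\norm{M_k}\le D\sigma\sqrt{2\log(2/u)}
  +c(q,D)\,C_q\left(\frac2u\right)^{1/q}\right]\ge 1-u
\end{equation}
for all $u\in(0,1)$. They deduce a McDiarmid inequality for heavy-tailed vector-valued
functions.

This paper asks how much of this theory really depends on smoothness. The two extreme
cases are understood. Martingales satisfy
$\E\norm{M_n}^2\le C\sum_i\E\norm{\xi_i}^2$ exactly when the space has an equivalent
$(2,D)$-smooth norm \citep{Pisier1975}. For functions of independent variables,
Rademacher type~2 is enough, as one sees by symmetrization from the theorem of
\citet{IVV2020}. Type~2 is much weaker than smoothness: smooth spaces are reflexive,
whereas \citet{James1978} and \citet{PisierXu1987} constructed nonreflexive spaces of
type~2.

Weakly dependent data lie between these cases. Let $(W_i)$ be a stationary Markov chain
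with invariant law $\pi$ and spectral gap $1-\lambda$. For real functions with
$|f|\le1$, the expander Chernoff bound going back to \citet{Gillman1998} reads
\begin{equation}\label{eq:gillman}
  \P\left[\Big|\frac1n\sum_{i=1}^n f(W_i)-\pi f\Big|>t\right]
  \le C\exp\big(-c(1-\lambda)nt^2\big).
\end{equation}
\citet{Kargin2007} and \citet{GLSS2018} prove dimension-dependent versions for vectors
and matrices, and \citet{Rao2025} studies general norms by chaining. \citet{NRR2020}
obtain dimension-free versions in Hilbert space and in $L^p$, $p\ge2$. In their
Remark~5, they ask what is required of a Banach space for \eqref{eq:gillman} to hold.

The same question arises for the Poincar\'e inequality of a reversible chain with
second eigenvalue $\lambda_2$,
\begin{equation}\label{eq:poincare}
  \E\norm{f(W_1)-\pi f}^2\le\frac{C}{1-\lambda_2}\,\E\norm{f(W_1)-f(W_2)}^2 .
\end{equation}
It holds in $L^p$ for $p\ge2$, and in $(2,D)$-smooth spaces obtained by complex
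interpolation with a Hilbert space \citep{Matousek1997,Naor2014,Naor2021}. Spaces with
an unconditional basis and finite cotype, such as $\ell^1$, satisfy Poincar\'e
inequalities on expanders \citep{Ozawa2004,ADTT2024,Polavarapu2026}, in general with a
worse dependence on the gap. The first power of the gap in \eqref{eq:poincare} is what
corresponds to fluctuations of order $\sqrt n$.

To our knowledge, every space in which \eqref{eq:gillman} or \eqref{eq:poincare} has
been established for all chains is smooth, up to renorming. Two recent results bear on
whether this is a coincidence. \citet{ChengWang2026} construct a superreflexive space
that coarsely contains expanders, so uniform smoothness does not imply
\eqref{eq:poincare}. In the other direction, \citet{OpenAI2026} shows that nontrivial
Markov type, a closely related inequality for reversible chains, forces an equivalent
uniformly smooth norm. One might therefore expect some smoothness to be necessary for
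\eqref{eq:gillman} and \eqref{eq:poincare} too.

We prove that none is necessary. In the nonreflexive spaces of \citet{PisierXu1987},
both inequalities hold for all chains, and \eqref{eq:gillman} extends to a maximal
Fuk--Nagaev inequality. Moreover, \emph{every} bound on the deviation from the mean of
Hilbert space valued Lipschitz functions holds in these spaces, up to a constant factor
in the deviation. This includes the bounds that one derives from \eqref{eq:MF} by the
martingale method, although \eqref{eq:MF} itself fails there. We do not characterize
the spaces with these properties, and we make no attempt to optimize constants.

\section{Main Results}

Fix $p\in(2,\infty)$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on
$p$, and $a\asymp b$ if also $b\lesssim a$. The norm of $\ell^2$ is denoted by
$|\cdot|$, and $\Var V:=\E|V-\E V|^2$. For a measure $\nu$ we write
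$\nu f:=\int f\,\dd\nu$.

We consider real sequences $x=(x(t))_{t\in\N_0}$ with $x(0)=0$. For an interval
$J=[s,t]$ with integer endpoints $0\le s<t$, let $\Delta_Jx:=x(t)-x(s)$. A
\emph{family} is a finite collection of such intervals with disjoint interiors.

\begin{definition}[Pisier--Xu space]
Let $V_m(x)$ be the supremum of $\sum_J|\Delta_Jx|$ over all families with at most $m$
members, and set
\[
  \norm{x}:=\left(\sum_{m\ge1}\Big(\frac{V_m(x)}{m}\Big)^p\right)^{1/p}.
\]
Let $\X^0$ be the space of eventually constant sequences. We denote by $\X_p$ its
closure in the Banach space of all sequences with $\norm{x}<\infty$.
\end{definition}

This norm is equivalent to the real interpolation norm $(v_1,\ell^\infty)_{1-1/p,\,p}$
studied by \citet{PisierXu1987}, but we will only use the formula above. The space
$\X_p$ is separable.

\begin{remark}[Failure of reflexivity and of martingale concentration]
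The unit steps $e_s:=\one_{[s,\infty)}$, $s\ge1$, have norm $\zeta(p)^{1/p}<2$. The
functionals $x\mapsto x(t)$ and $x\mapsto\lim_tx(t)$ are continuous. A weak cluster
point of $(e_s)$ would vanish at every $t$ and have limit $1$, so $\X_p$ is not
reflexive.

Next, take independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and put $s_1:=2^n$
and $s_{i+1}:=s_i+\epsilon_i2^{n-i}$. Then $M_k:=\sum_{i\le k}\epsilon_ie_{s_i}$ is a
martingale with increments of norm less than $2$. All upward steps of $M_n$ lie to the
left of $s_{n+1}$, and all downward steps lie to its right. Hence $\norm{M_n}\ge n/2$
surely, and no bound like \eqref{eq:MF} holds in $\X_p$.
\end{remark}

\begin{theorem}[Hilbert space majorant]\label{thm:majorant}
There is a constant $K_p$, depending only on $p$, with the following property. For
every integrable random vector $Y$ in $\X_p$, there is a $K_p$-Lipschitz map
$\Phi:\X_p\to\ell^2$ such that
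\begin{equation}\label{eq:majorant}
  \norm{x-\E Y}\le|\Phi(x)-\E\Phi(Y)|\quad\text{for all }x\in\X_p .
\end{equation}
\end{theorem}

For the second result, let $(W_i)_{i\ge1}$ be a stationary Markov chain on a measurable
space $E$, with transition operator $P$ and invariant law $\pi$. It need not be
reversible. Let $\Pi g$ be the constant function $\pi g$, and assume
\[
  \lambda:=\norm{P-\Pi}_{L^2(\pi)\to L^2(\pi)}<1 .
\]
We write $\tau:=1/(1-\lambda)$ and $S_k(f):=\sum_{i=1}^k(f(W_i)-\pi f)$.

\begin{theorem}[Fuk--Nagaev inequality under a spectral gap]\label{thm:fn}
Let $q>2$, and let $f:E\to\X_p$ be measurable with
\[
  \sigma^2:=\E\norm{f(W_1)}^2\quad\text{and}\quad C_q^q:=\E\norm{f(W_1)}^q<\infty .
\]
Put $n_*:=(1-\lambda)n$. Then for all $n\ge1$ and $u\in(0,1)$,
\begin{equation}\label{eq:fn}
  \P\left[\max_{k\le n}\frac{\norm{S_k(f)}}{n}
  \le c_p\,\sigma\sqrt{\frac{\log(2/u)}{n_*}}
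  +c_{p,q}\,C_q\left(\frac{1}{u\,n_*^{q-1}}\right)^{1/q}\right]\ge1-u ,
\end{equation}
where the constants depend only on their indices. If $\norm{f}\le b$ everywhere, then
\eqref{eq:fn} also holds with $\sigma$ replaced by $b$ and without the second term.
\end{theorem}

Apart from the constants, \eqref{eq:fn} is the bound that \eqref{eq:MF} gives for
independent sums in a smooth space, with $n_*$ in place of $n$. This replacement is
already needed in the subgaussian term for real functions of two-state chains
\citep[Remark~4]{NRR2020}. The two theorems are proved in
Sections~\ref{sec:proof_majorant} and~\ref{sec:proof_fn}.

\subsection{Tail bounds}

Given $t>0$, choose $u$ so that each term in \eqref{eq:fn} is at most $t/2$. This gives
the following statement, with new constants.

\begin{corollary}[Tail bound and expander Chernoff bound]\label{cor:tail}
In the setting of Theorem~\ref{thm:fn}, for all $t>0$,
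\[
  \P\left[\max_{k\le n}\norm{S_k(f)}>nt\right]
  \le\frac{c_{p,q}\,C_q^q}{n_*^{q-1}\,t^q}
  +2\exp\left(-\frac{n_*t^2}{c_p\,\sigma^2}\right).
\]
If $\norm{f}\le1$, this probability is at most $2\exp(-(1-\lambda)nt^2/c_p)$.
\end{corollary}

\subsection{Empirical distribution functions}

The norm of $\X_p$ dominates the $p$-variation $\var_p$ (Lemma~\ref{lem:counting}),
which in turn dominates the supremum norm. Let $\phi:E\to\R$ be measurable. Let $F$ be
the distribution function of $\phi(W_1)$, and $F_n$ the empirical distribution function
of $\phi(W_1),\dots,\phi(W_n)$. On a finite grid, the function
$\one_{[\phi(w),\infty)}$ is either zero or a unit step. Applying
Corollary~\ref{cor:tail} on grids that increase to the rationals and using right
continuity, we get
\[
  \P\big[\var_p(F_n-F)>t\big]\le2\exp\big(-(1-\lambda)nt^2/(4c_p)\big).
\]
For independent observations, the rate $n^{-1/2}$ in $p$-variation is due to
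\citet{Dudley1992}.

\section{McDiarmid bounds under arbitrary dependence}

A McDiarmid-type inequality restricts a function $f$ only through the distances
$\norm{f(z)-f(z')}$. Such assumptions survive composition with a Lipschitz map.

\begin{corollary}[Transfer from Hilbert space]\label{cor:transfer}
Let $Z$ be a random element of a Polish metric space $(\mathcal Z,d)$ with
$\E\,d(Z,z_0)<\infty$ for some $z_0$. For every $1$-Lipschitz $f:\mathcal Z\to\X_p$
there is a $1$-Lipschitz $g:\mathcal Z\to\ell^2$ such that
\[
  \norm{f(z)-\E f(Z)}\le K_p\,|g(z)-\E g(Z)|\quad\text{for all }z\in\mathcal Z .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:majorant} to $Y=f(Z)$ and take $g=(\Phi\circ f)/K_p$.
\end{proof}

\subsection{Heavy-tailed functions}

We illustrate this with a coupling condition in the spirit of \citet{Marton1996}. Let
$\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration such that
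$\mathcal F_0$ is trivial and $Z$ is $\mathcal F_n$-measurable. Let $w_i$ be the
$1$-Wasserstein distance between the conditional laws of $Z$ given $\mathcal F_i$ and
given $\mathcal F_{i-1}$.

\begin{corollary}[McDiarmid inequality for dependent heavy-tailed data]
Suppose that $\sigma^2:=\esssup\sum_i\E_{i-1}w_i^2$ and
$C_q^q:=\esssup\sum_i\E_{i-1}w_i^q$ are finite for some $q>2$. Then for every
$1$-Lipschitz $f:\mathcal Z\to\X_p$ and $u\in(0,1)$,
\[
  \P\left[\norm{f(Z)-\E f(Z)}\le K_p\left(\sigma\sqrt{2\log(2/u)}
  +c(q,1)\,C_q\Big(\frac2u\Big)^{1/q}\right)\right]\ge1-u .
\]
\end{corollary}

\begin{proof}
Take $g$ from Corollary~\ref{cor:transfer}. The $i$-th increment of the Doob martingale
of $g(Z)$ has norm at most $w_i$. Apply \eqref{eq:MF} in $\ell^2$.
\end{proof}

If $Z=(Z_1,\dots,Z_n)$ has independent coordinates, the filtration is the natural one
and $d=(\sum_id_i)^\alpha$ with $\alpha\in(0,1]$, then
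$w_i\le\E[d_i(Z_i,Z_i')^\alpha\mid Z_i]$ for an independent copy $Z'$. The corollary
thus covers the H\"older setting of \citet{MF2025}.

\subsection{Poincar\'e inequalities}

\begin{corollary}[Euclidean nonlinear spectral gaps]\label{cor:poincare}
Let $W,W'$ be random elements with the same law. Suppose that
$\Var g(W)\le\gamma\,\E(g(W)-g(W'))^2$ for all square integrable real $g$. Then all
square integrable $\X_p$-valued $f$ satisfy
\[
  \E\norm{f(W)-\E f(W)}^2\le K_p^2\,\gamma\,\E\norm{f(W)-f(W')}^2 .
\]
In particular, \eqref{eq:poincare} holds in $\X_p$ for every reversible chain.
\end{corollary}

\begin{proof}
Take $\Phi$ for $Y=f(W)$ and sum the scalar inequality over the coordinates of
$\Phi\circ f$.
\end{proof}

By the usual argument \citep[Section~1.1]{MendelNaor2014}, no sequence of expanders
embeds coarsely into $\X_p$. Also, \citet{OpenAI2026} proves that every Banach space
with Markov type greater than $1$ is superreflexive. So \eqref{eq:poincare}, even for
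all reversible chains, implies no nontrivial Markov type.

\section{Proof of Theorem~\ref{thm:majorant}}\label{sec:proof_majorant}

Both proofs express the norm through the number of large increments. Let $N_\delta(x)$
be the largest size of a family with $|\Delta_Jx|>\delta$ for all its members. Let
$\alpha_m(x)$ be the supremum of $\min_J|\Delta_Jx|$ over families with $m$ members. By
Lemma~\ref{lem:counting},
\begin{equation}\label{eq:Sigma}
  \norm{x}^p\asymp\sum_{m\ge1}\alpha_m(x)^p\asymp
  \Sigma(x):=\sum_{\delta\in2^\Z}\delta^pN_\delta(x).
\end{equation}
A \emph{block} is a set $I$ of consecutive nonnegative integers, possibly infinite, and
$\osc_Ix:=\sup_{s,t\in I}|x(t)-x(s)|$.

At each amplitude $\delta$, we cut $\N_0$ into blocks adapted to the distribution.
Increments between blocks are linear functionals. Large oscillations inside a block are
rare, so a nonlinear measure of them has variance comparable to its second moment.
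Together these quantities give an embedding into $\ell^2$ with bounded average
distortion in the sense of \citet{Rabinovich2008} and \citet{Naor2021}. A separation
argument then makes the estimate pointwise.

\subsection{A feature map adapted to the distribution}

The nonlinear features below are a quadratic variant of the truncated variation of
\citet{Lochowski2008}. Their weights play the role of the Mazur map in the argument of
\citet{Matousek1997}.

\begin{proposition}\label{prop:features}
Let $Z$ be a symmetric random vector taking finitely many values in $\X^0$. There is a
map $\Psi:\X^0\to\ell^2$ such that, for all $x,y\in\X^0$,
\[
  |\Psi(x)-\Psi(y)|^2\lesssim\big(\norm{x}^{p-2}+\norm{y}^{p-2}\big)\norm{x-y}^2
  \quad\text{and}\quad
  \E\norm{Z}^p\lesssim\Var\Psi(Z).
\]
\end{proposition}

\begin{proof}
Set $L:=4\cdot8^p$. Throughout, $\delta$ ranges over $2^\Z$.

\paragraph{Step 1: Construction.}
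For each $\delta$, partition $\N_0$ from left to right into blocks
$I_1,\dots,I_{m_\delta}$, each as long as possible subject to
\begin{equation}\label{eq:rare}
  \P[\osc_{I_a}Z>\delta]\le\tfrac12 .
\end{equation}
Singletons satisfy this condition, and the procedure ends because $Z$ is constant from
a fixed time on. Let $t_a:=\min I_a$. By maximality, $Z$ oscillates by more than
$\delta$ on $[t_a,t_{a+1}]$ with probability above $1/2$ for each $a<m_\delta$. These
intervals form a family, so
\begin{equation}\label{eq:nblocks}
  m_\delta-1\le2\,\E N_\delta(Z).
\end{equation}
Let $\varphi_\theta(v):=\operatorname{sign}(v)(|v|-\theta)_+$ and define
\[
  Q_{\delta,a}(x):=\max\Big(\sum_J(|\Delta_Jx|-\delta)_+^2\Big)^{1/2},
  \qquad
  R_{\delta,a}(x):=\varphi_{\delta/L}\big(x(t_{a+1})-x(t_a)\big).
\]
The maximum runs over families with all endpoints in $I_a$, and we set
$R_{\delta,m_\delta}:=0$. Let $\Psi(x)$ have the coordinates
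$\delta^{p/2-1}Q_{\delta,a}(x)$ and $\delta^{p/2-1}R_{\delta,a}(x)$, for all $\delta$
and $a$.

\paragraph{Step 2: Upper bound.}
Put $h:=x-y$ and fix $\delta$. If $Q_{\delta,a}(x)\ge Q_{\delta,a}(y)$, take a
maximizing family for $x$ and discard its intervals with $|\Delta_Jx|\le\delta$.
Testing $Q_{\delta,a}(y)$ on the same family gives
\[
  |Q_{\delta,a}(x)-Q_{\delta,a}(y)|^2\le\sum_J|\Delta_Jh|^2 .
\]
The union of these families over all such $a$ is a family with at most $N_\delta(x)$
members. For the other $a$, exchange $x$ and $y$. Similarly,
$|R_{\delta,a}(x)-R_{\delta,a}(y)|$ is at most $|h(t_{a+1})-h(t_a)|$, and it vanishes
unless $x$ or $y$ has an increment larger than $\delta/L$ in absolute value over
$[t_a,t_{a+1}]$. Lemma~\ref{lem:counting}(a) now gives
\[
  |\Psi(x)-\Psi(y)|^2
  \le2\sum_{z=x,y}\sum_\delta\delta^{p-2}\sum_{m\le N_{\delta/L}(z)}\alpha_m(h)^2
  =2\sum_{z=x,y}\sum_{m\ge1}\alpha_m(h)^2\sum_{\delta<L\alpha_m(z)}\delta^{p-2}.
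\]
Since $p>2$, the last sum is $\lesssim\alpha_m(z)^{p-2}$. H\"older's inequality and
\eqref{eq:Sigma} yield the first claim. As $\Psi(0)=0$, this also shows
$\Psi(x)\in\ell^2$.

\paragraph{Step 3: Detecting large increments.}
Fix $x$, $\delta$ and a family whose members satisfy $|\Delta_Jx|>8\delta$. For a
member $J$, let $I_a$ and $I_b$ be the blocks containing its left and right endpoints.
The index sets $\{a,\dots,b-1\}$ of different members are disjoint. We distinguish four
cases.
\begin{itemize}
\item $a=b$. There are at most $\delta^{-2}\sum_cQ_{\delta,c}(x)^2$ such members.
\item $b-a>L$. There are at most $(m_\delta-1)/L$ such members.
\item $a<b$, and $x$ oscillates by more than $2\delta$ on $I_a$ or $I_b$. A block $I_c$
with such an oscillation has $Q_{\delta,c}(x)>\delta$. Among members with $a<b$, it
occurs at most once as $I_a$ and at most once as $I_b$. So there are at most
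$2\delta^{-2}\sum_cQ_{\delta,c}(x)^2$ such members.
\item None of the above. Then $|x(t_b)-x(t_a)|>4\delta$ and $b-a\le L$, so
$|R_{\delta,c}(x)|>\delta/L$ for some $c\in\{a,\dots,b-1\}$. There are at most
$L^2\delta^{-2}\sum_cR_{\delta,c}(x)^2$ such members.
\end{itemize}
Consequently,
\begin{equation}\label{eq:detect}
  N_{8\delta}(x)\le\frac{m_\delta-1}{L}
  +\frac{L^2}{\delta^2}\sum_c\big(Q_{\delta,c}(x)^2+R_{\delta,c}(x)^2\big).
\end{equation}

\paragraph{Step 4: Lower bound.}
Multiply \eqref{eq:detect} by $\delta^p$, sum over $\delta$, put $x=Z$ and take
expectations. By \eqref{eq:nblocks},
\[
  8^{-p}\,\E\Sigma(Z)\le\frac2L\,\E\Sigma(Z)+L^2\,\E|\Psi(Z)|^2 .
\]
The first term on the right is half of the left side, which is finite. Hence
$\E\norm{Z}^p\lesssim\E|\Psi(Z)|^2$. Each $R_{\delta,a}(Z)$ has mean zero, because
$R_{\delta,a}$ is odd. By \eqref{eq:rare}, each $Q_{\delta,a}(Z)$ vanishes with
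probability at least $1/2$, so
$(\E Q_{\delta,a}(Z))^2\le\frac12\E Q_{\delta,a}(Z)^2$ by Cauchy--Schwarz. Therefore
$\E|\Psi(Z)|^2\le2\Var\Psi(Z)$.
\end{proof}

\subsection{Passing to a globally Lipschitz map}

The next step uses a standard dichotomy for average distortion, see
\citet{Rabinovich2008} and \citet{Naor2021}.

\begin{lemma}\label{lem:average}
Let $V$ take finitely many values in $\X^0$. There is a map $\Phi_0:\X_p\to\ell^2$ with
Lipschitz constant $\lesssim1$ such that $\Var\Phi_0(V)\ge\E\norm{V-\E V}^2$.
\end{lemma}

\begin{proof}
Let $V'$ be an independent copy of $V$ and $Z:=V-V'$. We may assume that $V$ is not
constant and, by scaling, that $\E\norm{Z}^2=1$. Then $\E\norm{V-\E V}^2\le1$ by
Jensen's inequality.

The map $\rho(x):=x/\max\{1,\norm{x}\}$ is odd and $2$-Lipschitz. Take $\Psi$ from
Proposition~\ref{prop:features} for the symmetric vector $\rho(Z)$. Then
$F(x):=(\norm{x},\Psi(\rho(x)))$ has Lipschitz constant $\lesssim1$ on $\X^0$, and so
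it extends to $\X_p$. We claim that $\Var F(Z)\gtrsim1$. This is clear if
$\Var\norm{Z}\ge1/32$. Otherwise $\E\norm{Z}>3/4$, and Chebyshev's inequality gives
$\P[\norm{Z}\ge1/2]\ge1/2$. In this case
$\Var F(Z)\gtrsim\E\norm{\rho(Z)}^p\ge2^{-p-1}$.

By the Efron--Stein inequality,
\[
  \Var F(V-V')\le\E\Var\big(F(V-V')\mid V'\big)+\E\Var\big(F(V-V')\mid V\big).
\]
Hence there are a point $v$ and a sign such that $\Var F(\pm(V-v))\gtrsim1$. A constant
multiple of $x\mapsto F(\pm(x-v))$ is the required map.
\end{proof}

\subsection{From an average to a pointwise bound}

Let $K_p$ be twice the bound on the Lipschitz constant in Lemma~\ref{lem:average},
which we take to be at least $1$. Let $\mathcal K$ be the set of symmetric positive
semidefinite kernels $\Gamma$ on $\X_p$ with $\Gamma(0,0)=0$ and
\[
  \Gamma(x,x)-2\Gamma(x,y)+\Gamma(y,y)\le K_p^2\norm{x-y}^2\quad\text{for all }x,y .
\]
As $\X_p$ is separable, these are exactly the kernels $\langle\Phi(x),\Phi(y)\rangle$
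of $K_p$-Lipschitz maps $\Phi:\X_p\to\ell^2$ with $\Phi(0)=0$. They satisfy
$|\Gamma(x,y)|\le K_p^2\norm{x}\norm{y}$ and are equicontinuous on bounded sets. Thus
$\mathcal K$ is convex, and it is compact and metrizable under pointwise convergence.
With $Y'$ an independent copy of $Y$, define
\[
  G_x(\Gamma):=\Gamma(x,x)-2\,\E\Gamma(x,Y)+\E\Gamma(Y,Y')-\norm{x-\E Y}^2 .
\]
This equals $|\Phi(x)-\E\Phi(Y)|^2-\norm{x-\E Y}^2$. It is affine in $\Gamma$, and
continuous by dominated convergence.

Fix $x_1,\dots,x_m\in\X^0$, and let $V$ have an arbitrary law on these points. Take
$\Phi_0$ from Lemma~\ref{lem:average}, translated so that $\Phi_0(0)=0$. Take a linear
functional $\ell$ of norm one with $\ell(\E V-\E Y)=\norm{\E V-\E Y}$. The map
$\Phi:=\sqrt2\,(\Phi_0,\ell)$ is $K_p$-Lipschitz, and
\[
  \E|\Phi(V)-\E\Phi(Y)|^2\ge2\Var\Phi_0(V)+2\norm{\E V-\E Y}^2\ge\E\norm{V-\E Y}^2 .
\]
So for every probability vector $(\theta_i)$ there is $\Gamma\in\mathcal K$ with
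$\sum_i\theta_iG_{x_i}(\Gamma)\ge0$. The compact convex set
$\{(G_{x_i}(\Gamma))_{i\le m}:\Gamma\in\mathcal K\}$ therefore meets $[0,\infty)^m$,
since a strictly separating hyperplane would produce a probability vector without this
property.

The closed sets $\{G_x\ge0\}$, $x\in\X^0$, thus have the finite intersection property,
and some $\Gamma\in\mathcal K$ lies in all of them. The corresponding map satisfies
\eqref{eq:majorant} on $\X^0$, and on $\X_p$ by continuity. \qed

\section{Proof of Theorem~\ref{thm:fn}}\label{sec:proof_fn}

Corollary~\ref{cor:transfer} would require concentration of nonlinear functions of the
whole trajectory, and martingale approximation is of no use in $\X_p$. We prove instead
a second transfer principle, whose only input is a Rosenthal inequality for real
additive functionals.

\begin{theorem}[Transfer for random measures]\label{thm:measures}
Let $\nu$ be a finite measure and $\hat\nu$ a random finite positive measure on $E$.
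Let $r\ge2p$ and $\kappa\ge1$. Suppose that all bounded measurable $g:E\to\R$ satisfy
\begin{equation}\label{eq:rosenthal}
  \big(\E|\hat\nu g-\nu g|^r\big)^{1/r}
  \le\kappa\max\big\{\norm{g}_{L^2(\nu)},\norm{g}_{L^r(\nu)}\big\}.
\end{equation}
Then there is a constant $c$, depending only on $p$, such that every measurable
$f:E\to\X_p$ with $\sup\norm{f}\le1$ and $\int\norm{f}^2\dd\nu\le1$ satisfies
\[
  \P\big[\norm{\hat\nu f-\nu f}>c\,\kappa\big]\le e^{-r}.
\]
\end{theorem}

\subsection{Chaining with resets}

We prove Theorem~\ref{thm:measures}. The argument is a variant of chaining with
brackets \citep{Ossiander1987}. Instead of stopping the chain where a path oscillates
strongly, we let the approximation follow that path. Step~1 and
Lemma~\ref{lem:synthesis} correspond to interpolation inclusions of the kind used by
\citet{PisierXu1987}.

Write $\var_s(x):=\sup(\sum_J|\Delta_Jx|^s)^{1/s}$, where the supremum runs over all
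families, and $\var_s(x;I)$ if all endpoints are restricted to a block $I$. We may
assume that $f$ takes finitely many values, all in $\X^0$. Indeed, a general $f$ is a
pointwise limit of such functions with norms at most $\norm{f}$, and the conclusion
passes to the limit by dominated convergence and Fatou's lemma. Put $\delta_l:=2^{-l}$
for $l\ge0$.

\paragraph{Step 1: Partitions.}
Let $\mathcal P_l$ be the finite partition of $\N_0$, built from left to right, into
blocks that are as long as possible subject to
\begin{equation}\label{eq:bracket}
  \norm{\osc_If}_{L^2(\nu)}\le\delta_l .
\end{equation}
By maximality, there is a family of $|\mathcal P_l|-1$ intervals, each violating
\eqref{eq:bracket}. Put $\beta_j:=\int\alpha_j(f)^2\dd\nu$ and
$\bar\beta_m:=\frac1m\sum_{j\le m}\beta_j$. By Lemma~\ref{lem:counting}(a), the squared
oscillations of $x$ over a family of $m$ intervals sum to at most
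$\sum_{j\le m}\alpha_j(x)^2$. Hence $\delta_l^2<\bar\beta_m$ whenever
$1\le m\le|\mathcal P_l|-1$. The inequalities of Hardy and Minkowski in $\ell^{p/2}$
give
\[
  \sum_{l\ge0}\delta_l^p(|\mathcal P_l|-1)
  \lesssim\sum_m\bar\beta_m^{p/2}
  \lesssim\sum_m\beta_m^{p/2}
  \le\Big(\int\norm{f}^2\dd\nu\Big)^{p/2}\le1 .
\]
For $l\ge1$, let $\mathcal Q_l$ be the common refinement of $\mathcal P_{l-1}$ and
$\mathcal P_l$. It has at most $|\mathcal P_{l-1}|+|\mathcal P_l|$ blocks, so
\begin{equation}\label{eq:Qcount}
  \sum_{l\ge1}\delta_l^p|\mathcal Q_l|\lesssim1 .
\end{equation}

\paragraph{Step 2: Approximations.}
For $w\in E$ and $x=f(w)$, define $y=f_l(w)$ from left to right. At the first point $t$
of each block of $\mathcal P_l$, set $y(t):=x(t)$. At any other point, set
$y(t):=y(t-1)$, unless $|x(t)-y(t-1)|>\delta_l$. In that case set $y(t):=x(t)$ and call
$t$ a \emph{reset}. Then
\[
  |f_l-f|\le\min\{\delta_l,\osc_If\}\quad\text{on each }I\in\mathcal P_l .
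\]
The intervals between a reset and the preceding reset or block start form a family, so
there are at most $N_{\delta_l}(f(w))$ resets. A reset in $I$ requires
$\osc_If(w)>\delta_l$. By \eqref{eq:bracket}, the set of such $w$ has $\nu$-measure at
most $1$.

Since $\osc_{\N_0}f\le\norm{f}$, the partition $\mathcal P_0$ is trivial and $f_0=0$.
Moreover, $f_l=f$ for large $l$. With $d_l:=(f_l-f_{l-1})/\delta_l$ and
$h_l:=\hat\nu d_l-\nu d_l$, we obtain the finite sum
\[
  \hat\nu f-\nu f=\sum_{l\ge1}\delta_lh_l .
\]
For each $t$, the real function $w\mapsto d_l(w)(t)$ is bounded by $3$ and has
$L^2(\nu)$-norm at most $3$. Hence its $L^r(\nu)$-norm is also at most $3$.

For $I\in\mathcal Q_l$, let $t_I:=\min I$, and let $n_{l,I}(w)$ be the number of jumps
of $d_l(w)$ between consecutive points of $I$. Each such jump comes from a reset of
$f_l$ or $f_{l-1}$. Together with \eqref{eq:Sigma}, this gives
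\begin{equation}\label{eq:resets}
  \nu(n_{l,I}>0)\le2
  \quad\text{and}\quad
  \sum_{l\ge1}\delta_l^p\sum_{I\in\mathcal Q_l}n_{l,I}\le2\Sigma(f)\lesssim\norm{f}^p .
\end{equation}
For $s\ge1$ we have $\var_s(d_l;I)\le6\,n_{l,I}^{1/s}$. As $\hat\nu$ and $\nu$ are
positive, the triangle inequality yields
\begin{equation}\label{eq:local}
  \var_s(h_l;I)\le6\,(\hat\nu+\nu)\big(n_{l,I}^{1/s}\big).
\end{equation}

\paragraph{Step 3: Bounding the $r$-variations.}
By \eqref{eq:rosenthal}, $\E|h_l(t_I)|^r\le(3\kappa)^r$. The function
$g=n_{l,I}^{1/r}$ is supported on a set of measure at most $2$. By H\"older's
inequality, its norms in $L^1(\nu)$ and $L^2(\nu)$ are at most
$2\norm{g}_{L^r(\nu)}$. Writing $(\hat\nu+\nu)g=(\hat\nu g-\nu g)+2\nu g$, we get from
\eqref{eq:rosenthal} and \eqref{eq:local} that
\[
  \E\var_r(h_l;I)^r\le(36\kappa)^r\,\nu(n_{l,I}).
\]
Define
\[
  A:=\sum_{l\ge1}\delta_l^p\sum_{I\in\mathcal Q_l}
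  \big(|h_l(t_I)|^r+\var_r(h_l;I)^r\big).
\]
Since $\int\norm{f}^p\dd\nu\le1$, the bounds \eqref{eq:Qcount} and \eqref{eq:resets}
give $\E A\lesssim(36\kappa)^r$. By Markov's inequality, $A^{1/r}\lesssim\kappa$
outside an event of probability at most $e^{-r}/2$. By Lemma~\ref{lem:localization},
\begin{equation}\label{eq:rvar}
  \sum_{l\ge1}\delta_l^p\var_r(h_l)^r\le4^rA .
\end{equation}

\paragraph{Step 4: Bounding the total variations.}
Apply Lemma~\ref{lem:localization} with $s=1$. Bound the terms $|h_l(t_I)|$ by
H\"older's inequality and \eqref{eq:Qcount}, and the other terms by \eqref{eq:local}
and \eqref{eq:resets}. This gives
\begin{equation}\label{eq:onevar}
  \sum_{l\ge1}\delta_l^p\var_1(h_l)\lesssim A^{1/r}+(\hat\nu+\nu)\big(\norm{f}^p\big).
\end{equation}
The function $\norm{f}^p$ has norm at most $1$ in $L^1(\nu)$, $L^2(\nu)$ and
$L^r(\nu)$. By \eqref{eq:rosenthal}, the last term is at most $2+2e\kappa$ outside an
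event of probability at most $(2e)^{-r}\le e^{-r}/2$.

\paragraph{Step 5: Conclusion.}
By \eqref{eq:rvar} and \eqref{eq:onevar}, there is a deterministic
$\Lambda\lesssim\kappa$ such that, with probability at least $1-e^{-r}$, the sequences
$y_l:=h_l/\Lambda$ satisfy
\[
  \sum_{l\ge1}\delta_l^p\big(\var_1(y_l)+\var_r(y_l)^r\big)\le2 .
\]
On this event, Lemma~\ref{lem:synthesis} gives
$\norm{\hat\nu f-\nu f}=\Lambda\norm{\sum_l\delta_ly_l}\lesssim\kappa$. This proves
Theorem~\ref{thm:measures}. \qed

\subsection{A maximal Bernstein inequality}

For a finite set $H$ of consecutive times, write
$S_H(h):=\sum_{i\in H}(h(W_i)-\pi h)$. Let $r\ge2p$ be an even integer. By
Lemma~\ref{lem:rosenthal}, the measures $\hat\nu=(r\tau)^{-1}\sum_{i\in H}\delta_{W_i}$
and $\nu=(r\tau)^{-1}|H|\,\pi$ satisfy \eqref{eq:rosenthal} with $\kappa=4e^4$. So if
$\norm{h}\le b$ and $\pi(\norm{h}^2)\le\sigma^2$, Theorem~\ref{thm:measures} gives
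\begin{equation}\label{eq:bernstein}
  \norm{S_H(h)}\lesssim\sigma\sqrt{|H|\tau r}+b\tau r
  \quad\text{with probability at least }1-e^{-r}.
\end{equation}
This applies in particular to real functions. We claim that also
\begin{equation}\label{eq:maximal}
  \max_{k\le n}\norm{S_k(h)}\lesssim\sigma\sqrt{n\tau r}+b\tau r
  \quad\text{with probability at least }1-e^{-r}.
\end{equation}

Increasing $b$ if necessary, we may assume $n\sigma^2\le b^2\tau r$. Choose $m$ with
$n<2^m\le2n$. For $0\le j\le m$, divide $(0,2^m]$ into $2^j$ equal intervals, called
generation $j$. Put $b_j:=2^{-j/2}b$, $h^{(j)}:=h\one_{\norm{h}\le b_j}$ and
$g_j:=\norm{h^{(j)}-h^{(j+1)}}$. For $k\le n$, let $k_j$ be the largest multiple of
$2^{m-j}$ not exceeding $k$. Then $k_0=0$ and $k_m=k$. Telescoping the quantities
$S_{(k_j,k]}(h^{(j)})$ gives
\[
  S_k(h)=\sum_{j=0}^{m-1}\Big(S_{(k_j,k_{j+1}]}(h^{(j+1)})
  +S_{(k_j,k]}(h^{(j)}-h^{(j+1)})\Big).
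\]
The interval $(k_j,k_{j+1}]$ is empty or belongs to generation $j+1$. The interval
$(k_j,k]$ lies in some $H$ of generation $j$, so the second term has norm at most
$S_H(g_j)+2|H|\pi g_j$. Here $|H|\sigma^2\le2b_j^2\tau r$, and so
$|H|\pi g_j\le|H|\sigma^2/b_{j+1}\lesssim b_j\tau r$.

Apply \eqref{eq:bernstein}, with $r+2j+2$ in place of $r$, to $h^{(j+1)}$ on all
intervals of generation $j+1$ and to $g_j$ on all intervals of generation $j$. The
total failure probability is at most $\sum_{j\ge0}3\cdot2^je^{-r-2j-2}\le e^{-r}$.
Outside the failure event, for all $k\le n$,
\[
  \norm{S_k(h)}\lesssim\sum_{j\ge0}b_j\tau(r+2j+2)\lesssim b\tau r .
\]
This proves \eqref{eq:maximal}.

\subsection{Adding the heavy tails}

Let $r$ be the smallest even integer with $r\ge\max\{2p,\log(3/u)\}$, so that
$r\lesssim\log(2/u)$. The assertion for bounded $f$ follows from \eqref{eq:maximal} if
$\tau r\le n$, and from the trivial bound $\norm{S_k(f)}\le2nb$ otherwise.

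In the general case we may assume $\sigma>0$. Define $B$ and $b$ by
\[
  uB^q=n\tau^{q-1}C_q^q
  \quad\text{and}\quad
  b\tau r=\max\{\sigma\sqrt{n\tau r},\,B\}.
\]
Let $h:=f\one_{\norm{f}\le b}$ and $g:=\norm{f}\one_{\norm{f}>b}$, and split $g$ into
$g':=g\one_{g\le B/\tau}$ and $g'':=g-g'$. Then
\begin{equation}\label{eq:split}
  \max_{k\le n}\norm{S_k(f)}\le\max_{k\le n}\norm{S_k(h)}
  +2n\,\pi g+\sum_{i=1}^ng''(W_i)+S_n(g').
\end{equation}
By \eqref{eq:maximal}, the first term is $\lesssim\sigma\sqrt{n\tau r}+B$ with
probability at least $1-u/3$. For the second term,
$n\,\pi g\le n\sigma^2/b\le\sigma\sqrt{n\tau r}$. The third term has expectation at
most $nC_q^q(B/\tau)^{1-q}=uB$, so it is at most $3B$ with probability at least
$1-u/3$.

For the last term, let $s\ge4$ be the smallest even integer with $s\ge q$. The nonzero
values of $g'$ lie between $B/(\tau r)$ and $B/\tau$. Hence
\[
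  n\tau\,\pi(g'^2)\le uB^2r^{q-2}
  \quad\text{and}\quad
  n\tau^{s-1}\pi(g'^s)\le uB^s .
\]
Lemma~\ref{lem:rosenthal} gives
\[
  \big(\E|S_n(g')|^s\big)^{1/s}\le4e^4sB\max\big\{(ur^{q-2})^{1/2},u^{1/s}\big\}
  \le c'Bu^{1/s},
\]
where $c'$ depends only on $p$ and $q$, because $u^{1/2}r^{q-2}$ is bounded over
$u\in(0,1)$. Thus $S_n(g')\le3c'B$ with probability at least $1-u/3$. Inserting the
four bounds into \eqref{eq:split} and dividing by $n$ gives \eqref{eq:fn}. \qed

\appendix

\section*{Appendices}

\section{Counting increments}

\begin{lemma}\label{lem:counting}
Let $x$ and $x_l$ be elements of $\X_p$.
\begin{enumerate}
\item[(a)] In every family, the $m$-th largest of the numbers $|\Delta_Jx|$ is at most
$\alpha_m(x)$. Moreover, $N_\delta(x)\ge m$ if and only if $\alpha_m(x)>\delta$.
\item[(b)] We have
$\var_p(x)^p\le\sum_m\alpha_m(x)^p\le\norm{x}^p\le2^p\sum_m\alpha_m(x)^p$, and
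\eqref{eq:Sigma} holds.
\item[(c)] If $\theta_l>0$ and $\sum_l\theta_l\le\delta$, then
$N_\delta(\sum_lx_l)\le\sum_lN_{\theta_l}(x_l)$ for every finite sum.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates the definitions. It implies the first inequality in (b), as well as
\[
  \alpha_m(x)\le\frac{V_m(x)}{m}\le\frac1m\sum_{j\le m}\alpha_j(x).
\]
Hardy's inequality, whose constant is $p/(p-1)\le2$, gives the other inequalities.
By (a), we have $\Sigma(x)=\sum_m\sum_{\delta<\alpha_m(x)}\delta^p$, and summing the
geometric series gives \eqref{eq:Sigma}. For (c), if $|\Delta_J\sum_lx_l|>\delta$, then
$|\Delta_Jx_l|>\theta_l$ for some $l$.
\end{proof}

\begin{lemma}[Localization]\label{lem:localization}
For $s\ge1$ and any finite partition of $\N_0$ into blocks $I$ with first points $t_I$,
\[
  \var_s(x)^s\le4^s\sum_I\big(|x(t_I)|^s+\var_s(x;I)^s\big).
\]
\end{lemma}

\begin{proof}
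Fix a family. Its members with both endpoints in one block contribute at most
$\sum_I\var_s(x;I)^s$. Each block contains at most one left endpoint and one right
endpoint of the other members. These members therefore contribute at most
$2^s\sum_I\sup_I|x|^s$. Finally,
$\sup_I|x|^s\le2^{s-1}(|x(t_I)|^s+\var_s(x;I)^s)$ and $1+2^{2s-1}\le4^s$.
\end{proof}

\begin{lemma}[Summing over amplitudes]\label{lem:synthesis}
Let $r\ge2p$, and let $y_l\in\X^0$ vanish for all but finitely many $l$. Put
$v_l:=\var_1(y_l)+\var_r(y_l)^r$. Then, with a constant independent of $r$,
\[
  \Big\lVert\sum_l2^{-l}y_l\Big\rVert^p\lesssim\sum_l2^{-lp}v_l .
\]
\end{lemma}

\begin{proof}
We have $N_\theta(y_l)\le v_l/\theta$ for all $\theta>0$, and
$N_\theta(y_l)\le v_l\theta^{-r}\le v_l\theta^{-2p}$ for $\theta\ge1$. Hence
$N_\theta(y_l)\le v_l\,\psi(\theta)$ with
$\psi(\theta):=\min\{\theta^{-1},\theta^{-2p}\}$. The numbers
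$\eta_j:=1/(4+4j^2)$, $j\in\Z$, sum to less than $1$. For $y=\sum_l2^{-l}y_l$ and
$i\in\Z$, Lemma~\ref{lem:counting}(c) gives
\[
  N_{2^{-i}}(y)\le\sum_lN_{\eta_{l-i}2^{l-i}}(y_l).
\]
Multiply by $2^{-ip}$, sum over $i$ and substitute $j=l-i$. This yields
\[
  \Sigma(y)\le\sum_l2^{-lp}v_l\sum_{j\in\Z}2^{jp}\,\psi(\eta_j2^j).
\]
The inner series converges because $1<p<2p$. Now use \eqref{eq:Sigma}.
\end{proof}

\section{A scalar Rosenthal inequality for Markov chains}

The following proof uses the moment expansion of \citet{NRR2020}. The difference is
that we estimate a cluster of $m$ factors in $L^m$ rather than in $L^r$, which retains
the variance.

\begin{lemma}\label{lem:rosenthal}
Let $r\ge2$ be an even integer and $\nu:=(r\tau)^{-1}n\,\pi$. Every bounded measurable
$g:E\to\R$ satisfies
\[
  \big(\E|S_n(g)|^r\big)^{1/r}
  \le4e^4\,r\tau\max\big\{\norm{g}_{L^2(\nu)},\norm{g}_{L^r(\nu)}\big\}.
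\]
\end{lemma}

\begin{proof}
If $n\le r\tau$, the left side is at most
$2n\norm{g}_{L^r(\pi)}\le2r\tau\norm{g}_{L^r(\nu)}$. So assume $n>r\tau\ge r$.
Centering $g$ at most doubles its norms. It therefore suffices to prove
$\E S_n(g)^r\le(2e^4r\tau)^r$ when $\pi g=0$ and both norms are at most $1$. In this
case, H\"older's inequality gives $\pi(|g|^m)\le r\tau/n$ for all $2\le m\le r$.

With $t_j:=i_{j+1}-i_j$, the Markov property gives
\[
  \E S_n(g)^r\le r!\sum_{1\le i_1\le\dots\le i_r\le n}
  \big|\pi\big(gP^{t_1}(gP^{t_2}(\cdots gP^{t_{r-1}}g))\big)\big| .
\]
Write $P^t=\Pi+U_t$ and expand. Each factor $\Pi$ splits the expression into a product.
The terms are thus indexed by the compositions $r=m_1+\dots+m_c$, and a cluster of size
$m$ contributes a factor of the form
\begin{equation}\label{eq:cluster}
  \pi\big(gU_{s_{m-1}}(gU_{s_{m-2}}(\cdots gU_{s_1}g))\big),
\end{equation}
where the $s_j$ are the gaps inside the cluster. Clusters of size one contribute
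$\pi g=0$.

The operator $U_t$ has norm at most $\lambda^t$ on $L^2(\pi)$, with $0^0=1$, and norm
at most $2$ on $L^1(\pi)$ and $L^\infty(\pi)$. By the Riesz--Thorin theorem, its norm
on $L^{m/j}(\pi)$ is at most $2\lambda^{\theta_jt}$, where
$\theta_j:=2\min\{j,m-j\}/m\in(0,1]$ for $1\le j<m$. Applying H\"older's inequality
from the inside out, we bound the absolute value of \eqref{eq:cluster} by
$\pi(|g|^m)\prod_{j=1}^{m-1}2\lambda^{\theta_js_j}$. Since
$1-\lambda^\theta\ge\theta/\tau$ for $\theta\in(0,1]$, its sum over all $s_j\ge0$ is at
most
\[
  \frac{r\tau}{n}\prod_{j=1}^{m-1}\frac{2\tau}{\theta_j}
  \le\frac{r\tau^m}{n}\prod_{j=1}^{m-1}\frac{m^2}{j(m-j)}
  =\frac{r\tau^m}{n}\Big(\frac{m^m}{m!}\Big)^2
  \le\frac rn\,(e^2\tau)^m .
\]
For a given composition, the tuple $(i_1,\dots,i_r)$ is determined by the gaps inside
the clusters and by the first index of each cluster. These $c$ indices are
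nondecreasing, so there are at most $\binom{n+c-1}{c}\le(2n)^c/c!$ choices for them.
Each composition thus contributes at most
$(e^2\tau)^r(2r)^c/c!\le(e^4\tau)^r$. There are fewer than $2^r$ compositions and
$r!\le r^r$, which proves the claim.
\end{proof}

\end{document}
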